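# The Exact Connectivity Threshold for Adaptive Leader-Following Consensus by Lipschitz Laws with Bounded States

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how far the jointly connected condition can be relaxed in the adaptive leader-following consensus problem of Liu and Huang. The followers are uncertain nonlinear systems of order at least two. The leader is harmonic, and its matrix must be learned over a noise-free directed network that switches with a dwell time. We consider control laws that are locally Lipschitz uniformly in time, work from arbitrary initial states, and keep all states bounded. Let $\tau(t)$ be the latest time at which information can leave the leader and reach every follower by time $t$. We show that the problem is solvable if and only if $\liminf \tau(t)/\ln t>0$, and that an exponentially convergent distributed observer in this class exists if and only if $\liminf \tau(t)/t>0$. Sufficiency follows from a new adaptive distributed observer, and necessity from a volume argument that covers every law in the class.

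## I. Introduction

The leader-following consensus problem asks a group of agents to track a signal that only some of them receive. A standard tool is the distributed observer [1]. Its adaptive version [2] also transmits the leader's matrix, so the followers need not know this matrix in advance. Liu and Huang [3] proved that the adaptive distributed observer converges exponentially over jointly connected directed networks. They used this to achieve consensus for higher-order nonlinear followers with unknown parameters and disturbances.

Joint connectivity requires a spanning tree in the union graph over each of a sequence of time windows of bounded length. It is described in [3] as the mildest condition on the network, and it remains the standing hypothesis in later work on uncertain leaders [4] and unstable leaders [5]. Growing windows have been studied for other problems. Linear consensus over directed graphs can fail when the windows are unbounded [6], although suitably slow logarithmic growth is admissible [7]. The closest work is [8], where a discrete-time distributed observer tolerates windows that grow linearly with time. That observer handles partial measurements, but it uses a known system matrix and freshness counters with prescribed initial values.

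In this paper, we find the weakest network condition for the problem of [3], among uniformly locally Lipschitz laws with bounded states and arbitrary initial states. The law of [3] is of this type. Our results have the following features.

First, the condition is necessary and sufficient. It says that information which left the leader at time $s$ must be superseded by time $e^{Cs}$, for some constant $C$. In particular, windows of any polynomial length are admissible, whereas the observer of [3] can fail, whatever its gains, on windows of length $O(\ln^2t)$.

Second, failure below the threshold is generic. For almost every frequency in an interval and almost every initial state, either the solution is unbounded or some follower tracks the leader's sinusoid no better, in upper mean square, than the zero signal does.

Third, exponential convergence of the observer, the key lemma of [3], has its own exact threshold. It can be guaranteed precisely when the endpoints of the windows grow at most geometrically.

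Finally, even with unbounded states and gains, no single locally Lipschitz law works from arbitrary initial states on all networks that are connected infinitely often.

Our observer borrows the rejection of stale information from [8], and the representation of an estimate as a ratio from the push-sum algorithm [9]. The lower bound is in the spirit of the volume arguments behind data-rate theorems [10], [11]. Here the links carry exact real numbers, and the limit comes instead from the finite speed at which a Lipschitz system can forget its initial state.

Section II formulates the problem. Section III constructs the observer. Section IV proves the lower bounds and the characterization. Section V gives an example, and Section VI concludes.

**Notation.** $\|\cdot\|$ is the Euclidean norm of a vector or the Frobenius norm of a matrix, and $\|y\|_P=(y^TPy)^{1/2}$. We write $[a]_+=\max\{a,0\}$ and $\operatorname{sat}_R Y=Y/\max\{1,\|Y\|/R\}$. The closed ball of radius $R$ about the origin is $B_R$, and $|G|$ is the Lebesgue measure of $G$. A switching signal $\sigma$ is right-continuous and piecewise constant, takes finitely many values, and has a dwell time $\delta>0$.

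## II. Problem Formulation

As in [3], the followers $i=1,\dots,N$ are
$$
\dot x_{li}=x_{(l+1)i}\quad(1\le l<r),\qquad \dot x_{ri}=f_i^T(x_i,t)\theta_i+d_i(w)+u_i. \tag{1}
$$
Here $x_i=\operatorname{col}(x_{1i},\dots,x_{ri})$, the constant vector $\theta_i$ is unknown, and $d_i$ is a known $C^1$ function. The known continuous function $f_i$ is bounded and Lipschitz in $x_i$ on bounded sets, uniformly in $t$. We take $r\ge2$ throughout. The leader is
$$
\dot v=Sv,\qquad v=\operatorname{col}(x_0,w)\in\mathbb R^q,\qquad S=\operatorname{diag}(S_a,S_b), \tag{2}
$$
where $S_a\in\mathbb R^{r\times r}$ is a companion matrix, so that $\dot x_{l0}=x_{(l+1)0}$ for $l<r$. The following assumption of [3] is always in force.

**Assumption 2.1.** The eigenvalues of $S$ are simple and lie on the imaginary axis.

Let $\mathcal S$ be the set of such matrices, which we suppose nonempty.

The network is a switching digraph $\bar{\mathcal G}_{\sigma(t)}$ on $\{0,\dots,N\}$, where node $0$ is the leader and has no incoming edge. Its weights are $\bar a_{ij}(t)\ge0$. The edge $(j,i)$ is active, and $j\in\bar{\mathcal N}_i(t)$, when $\bar a_{ij}(t)>0$. A distributed control law has the form
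$$
u_i=h_i^{\sigma(t)}\big(t,x_i,\zeta_i,(x_j,\zeta_j)_{j\in\bar{\mathcal N}_i(t)}\big),\qquad
\dot\zeta_i=l_i^{\sigma(t)}\big(t,x_i,\zeta_i,(x_j,\zeta_j)_{j\in\bar{\mathcal N}_i(t)}\big), \tag{3}
$$
where $\zeta_i$ has any finite dimension and $\zeta_0=(w,S)$. Thus $S$ and $v$ enter the law only through the edges leaving node $0$.

We call (3) *locally Lipschitz* if its functions are piecewise continuous in $t$ and, on every bounded time interval, are bounded and Lipschitz on each compact set of the other arguments (with $S\in\mathcal S$). We call it *regular* if the bounds and Lipschitz constants do not depend on the time interval.

**Problem 2.1.** Given the network, find a regular law such that, for all $S\in\mathcal S$, all $\theta_i$ and all initial states, the closed-loop solution exists and is bounded on $[0,\infty)$, and $x_i(t)-x_0(t)\to0$ for every $i$.

Similarly, a *distributed observer* is a regular system of $\zeta_i$-equations that does not use the plants (1). For all $S\in\mathcal S$ and all initial states, its solution must be bounded, and a component $\hat v_i$ of each $\zeta_i$ must satisfy $\hat v_i-v\to0$. It is *exponentially convergent* if these errors always decay exponentially, with constants that may depend on the solution.

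**Remark 2.1.** Regularity and boundedness are not part of the problem statement in [3], but the solution given there has both properties. Theorem 4.3 addresses laws without them.

A *journey* to $i$ is a sequence of edges $(j_0,j_1),\dots,(j_{p-1},j_p)$, with $j_0=0$ and $j_p=i$, that are active at times $t_1\le\dots\le t_p$, respectively. Define the *time stamps*
$$
\tau_i(t)=\sup\{t_1:\text{ some journey to }i\text{ starts at }t_1\text{ and has }t_p\le t\},\qquad \tau(t)=\min_{1\le i\le N}\tau_i(t),
$$
with $\sup\emptyset=0$ and $\tau_0(t)=t$. These are the temporal views of [12].

**Assumption 2.2.** $\gamma:=\liminf_{t\to\infty}\tau(t)/\ln t>0$, where $\gamma=\infty$ is allowed.

**Remark 2.2.** Under the jointly connected condition of [3], $t-\tau(t)$ is bounded; see the proof of Corollary 4.1.

## III. Adaptive Distributed Observer

Let $\Pi_1,\dots,\Pi_q$ be the spectral projections of $S$, and put $P=\sum_k\Pi_k^*\Pi_k$. This matrix is real and positive definite, depends smoothly on $S$, and satisfies
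$$
PS+S^TP=0,\qquad \|y\|\le\sum_k\|\Pi_ky\|\le\sqrt q\,\|y\|_P .
$$
Hence $\rho_0=\|S\|+\sqrt q\,\|v\|_P$ is constant along (2). A follower can compute it whenever it hears the leader.

A *register* is a triple $z=(m,M,V)\in\mathbb R\times\mathbb R^{q\times q}\times\mathbb R^q$. We call $m$ its *weight* and, when $m>0$, we call $(\Sigma,\xi)=(M/m,V/m)$ its *content*. The leader's register is $z_0=(1,S,v)$.

Follower $i$ keeps a scalar $\rho_i$, three registers $z_i,z_{i1},z_{i2}$, and estimates $\hat S_i,\hat v_i$. With $R_i=1+|\rho_i|$, define
$$
Q_i(z)=(1,\ \operatorname{sat}_{R_i}\Sigma,\ \operatorname{sat}_{R_i}\xi),\qquad
D_i(z)=\big(0,\ 0,\ m\,(\operatorname{sat}_{R_i}\Sigma)(\operatorname{sat}_{R_i}\xi)\big)
$$
for $m>0$, and let both be zero for $m\le0$. Let $\chi_i$ be any continuous function on $[0,\infty)$ such that
$$
\chi_i(t)=\cos(\ln t+\phi_i)+o(1)\qquad(t\to\infty) \tag{4}
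$$
for some phase $\phi_i$. For a gain $\lambda>0$, our observer is
$$
\dot\rho_i=\sum_{j=0}^N\bar a_{ij}(t)[\rho_j-\rho_i]_+, \tag{5a}
$$
$$
\dot z_i=-\lambda z_i+D_i(z_i)+\sum_{j=0}^N\bar a_{ij}(t)\big[m_j-4[m_i]_+\big]_+Q_i(z_j), \tag{5b}
$$
$$
\dot z_{ik}=g_{ik}z_{ik}+D_i(z_{ik})+[m_i]_+Q_i(z_i),\qquad k=1,2, \tag{5c}
$$
$$
\dot{\hat S}_i=\sum_{k=1}^2(M_{ik}-m_{ik}\hat S_i),\qquad
\dot{\hat v}_i=\hat S_i\hat v_i+\sum_{k=1}^2(V_{ik}-m_{ik}\hat v_i), \tag{5d}
$$
where $g_{ik}=25\lambda\big(1+2(-1)^k\chi_i(t)-|m_{ik}|\big)$.

**Remark 3.1.** The term $-\lambda z_i$ shrinks a register without changing its content. A short contact after a long outage therefore overwrites the old content almost completely. The factor $4$ makes a follower accept only markedly fresher information. Since $m_i$ can be exponentially small, division by $m_i$ would not be regular. The two registers (5c) avoid this division: they are erased and amplified in turn, so that eventually one of them always has weight at least $1/4$.

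**Lemma 3.1.** *The system (5) is regular. Under Assumptions 2.1 and 2.2, if $\lambda\gamma>8$, then every solution is bounded and*
$$
\hat S_i(t)-S=O(t^{-4}),\qquad \hat v_i(t)-v(t)=O(t^{-2}).
$$
*If $\liminf\tau(t)/t>0$, then both errors decay exponentially for every $\lambda>0$.*

*Proof:* Regularity is verified in Appendix A. Constants below may depend on the solution.

*Step 1: Existence and saturation levels.* Each $\rho_i$ is nondecreasing and is at most $\max_{0\le j\le N}\rho_j(0)$. By (5b),
$$
-|m_i(0)|\le m_i(t)\le\max_{0\le j\le N}m_j(0).
$$
The term $-|m_{ik}|$ in $g_{ik}$ then keeps $m_{ik}$ bounded, so $|g_{ik}|\le\bar g$ for some constant $\bar g$. The terms containing $Q_i$ and $D_i$ are therefore bounded, and (5d) is a cascade of linear equations. Thus the solution exists on $[0,\infty)$.

Since $\tau(t)\to\infty$, each follower is reachable from node $0$ through edges that are active at arbitrarily late times. By the dwell time, such an edge $(j,i)$ is active for an infinite total time. Since $\rho_i$ is bounded, this forces $\lim\rho_i\ge\lim\rho_j$. Hence
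$$
R_i(t)\ge\rho_0+\tfrac12\quad\text{for all large }t. \tag{6}
$$

*Step 2: Weights of the network registers.* Put $W_i=e^{\lambda t}m_i$ for $0\le i\le N$. For $i\ge1$,
$$
\dot W_i=\sum_j\bar a_{ij}\big[W_j-4[W_i]_+\big]_+\ge0. \tag{7}
$$
Appendix B shows that there are $c_1,c_2>0$ such that
$$
W_i(t+\delta)\ge c_1e^{\lambda\tau_i(t)}-c_2\quad\text{whenever }\tau_i(t)>0. \tag{8}
$$
Since $\lambda\gamma>8$, we have $W_i(t)\ge t^8$ for large $t$. In particular, $m_i(t)\ge e^{-\lambda t}$. From now on we consider only large $t$.

*Step 3: Error inequalities.* Both (5b) and (5c) have the form
$$
\dot z=gz+D_i(z)+\sum_jp_jQ_i(z_j)
$$
with scalar $g$ and $p_j\ge0$. While $m>0$, put $\eta_j=p_j/m$. The content then satisfies
$$
\dot\Sigma=\sum_j\eta_j(\operatorname{sat}\Sigma_j-\Sigma),\qquad
\dot\xi=(\operatorname{sat}\Sigma)(\operatorname{sat}\xi)+\sum_j\eta_j(\operatorname{sat}\xi_j-\xi),
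$$
where all saturations have level $R_i$. Define
$$
E^{(1)}=\|\Sigma-S\|,\qquad E^{(2)}=\big[\|\xi\|_P-\|v\|_P\big]_+,\qquad E^{(3)}=\|\xi-v\|_P ,
$$
and use subscripts to indicate the register. We claim that, almost everywhere,
$$
\dot E^{(\nu)}\le\sum_j\eta_j\big(E_j^{(\nu)}-E^{(\nu)}\big)+b_\nu E^{(1)}, \tag{9}
$$
where $b_1=0$ and $b_2,b_3$ are constants. For $\nu=3$ we claim this only when $\xi$ and the $\xi_j$ have norm at most $R_i$.

Each $E^{(\nu)}$ is a convex function of the content. Saturation does not increase $E^{(1)}$, because by (6) it projects onto a ball containing $S$. It does not increase $E^{(2)}$, because it multiplies a vector by a number in $(0,1]$. For $\nu=3$ it leaves the $\xi_j$ unchanged. Convexity therefore gives the sum in (9).

For the remaining term, write
$$
(\operatorname{sat}\Sigma)(\operatorname{sat}\xi)=S\operatorname{sat}\xi+(\operatorname{sat}\Sigma-S)\operatorname{sat}\xi .
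$$
The last summand has norm at most $R_iE^{(1)}$. The first is a scalar multiple of $S\xi$, so it does not change $\|\xi\|_P$. If $\|\xi\|\le R_i$, it equals $S\xi$ and, together with $\dot v=Sv$, does not change $\|\xi-v\|_P$. This proves (9).

Finally, $\|\xi\|\le\rho_0+\sqrt q\,E^{(2)}$. By (6), the restriction for $\nu=3$ holds eventually if $E^{(2)}$ and the $E_j^{(2)}$ tend to zero.

*Step 4: Contents of the network registers.* For $z_i$, denote the coefficients in (9) by $\eta_{ij}$. By (7), $\dot W_i/W_i=\sum_j\eta_{ij}$, and $\eta_{ij}>0$ implies $W_j>4W_i$. Let $\alpha\in\{1/4,1/2\}$, so that $4^{-\alpha}\le1-\alpha$. Put $U_i=W_i^\alpha E_i^{(\nu)}$, and note that $U_0=0$. Then (9) gives
$$
\begin{aligned}
\dot U_i&\le\sum_j\eta_{ij}\big(4^{-\alpha}U_j-(1-\alpha)U_i\big)+b_\nu W_i^\alpha E_i^{(1)}\\
&\le(1-\alpha)\sum_j\eta_{ij}(U_j-U_i)+b_\nu W_i^\alpha E_i^{(1)} .
\end{aligned}
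$$
The derivative of $\max_iU_i$ is thus at most $b_\nu\sum_iW_i^\alpha E_i^{(1)}$ almost everywhere.

Taking $\nu=1$ and $\alpha=1/2$ gives $E_i^{(1)}=O(W_i^{-1/2})$. Then $W_i^{1/4}E_i^{(1)}=O(t^{-2})$ is integrable. We next take $\alpha=1/4$, first with $\nu=2$ and afterwards with $\nu=3$. We obtain
$$
E_i^{(1)}=O(W_i^{-1/2})=O(t^{-4}),\qquad E_i^{(2)},\,E_i^{(3)}=O(W_i^{-1/4})=O(t^{-2}). \tag{10}
$$

*Step 5: Weights of the local registers.* We have $\dot m_{ik}=g_{ik}m_{ik}+m_i$. Fix $i$ and $k$, and consider the times $T$ at which
$$
(-1)^k\cos\big(\ln(T/\sqrt2)+\phi_i\big)=-1.
$$
They form a geometric sequence with ratio $e^{2\pi}$. Since $\cos(\frac12\ln2)>0.9$, (4) gives $g_{ik}\le-12\lambda$ on $[T/2,T]$ for all large such $T$. By variation of constants,
$$
m_{ik}(T)\ge-|m_{ik}(T/2)|\,e^{-6\lambda T}+e^{-\bar g}e^{-\lambda T}>0 .
$$
Once positive, $m_{ik}$ stays positive. Variation of constants on $[t-1,t]$ then gives
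$$
m_{ik}(t)\ge e^{-\bar g}e^{-\lambda t}\quad\text{for all large }t. \tag{11}
$$

The only coefficient in (9) for $z_{ik}$ is
$$
\eta=\frac{m_i}{m_{ik}}=\frac{d}{dt}\ln m_{ik}-g_{ik}.
$$
By (11) and the boundedness of $m_{ik}$, we get $\int_{T/2}^T\eta\ge5\lambda T-O(1)$. Put $\kappa=e^{-2\pi}/2$. Every interval $[\kappa t,t]$ contains one of the intervals $[T/2,T]$, so
$$
\int_{\kappa t}^t\eta\ge\lambda\kappa t\quad\text{for all large }t. \tag{12}
$$

Next, given a large $t$, choose $k$ with $(-1)^k\cos(\ln t+\phi_i)\ge0$. Since $\ln(6/5)<1/5$, we have $1+2(-1)^k\chi_i\ge1/2$ on $[5t/6,t]$. On this interval, $\dot m_{ik}\ge\frac{25}4\lambda m_{ik}$ whenever $m_{ik}\le1/4$. If $m_{ik}$ stayed below $1/4$, then (11) would give $m_{ik}(t)\ge e^{-\bar g}e^{\lambda t/24}$, a contradiction. So $m_{ik}$ is at least $1/4$ at some time in the interval, and it cannot fall below this value during the rest of the interval. Hence
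$$
\bar m_i(t):=m_{i1}(t)+m_{i2}(t)\ge\tfrac14\quad\text{for all large }t. \tag{13}
$$

*Step 6: The estimates.* By (9), $E_{ik}^{(\nu)}$ is bounded provided that $b_\nu E_{ik}^{(1)}$ is integrable. By (9) and (12),
$$
E_{ik}^{(\nu)}(t)\le e^{-\lambda\kappa t}E_{ik}^{(\nu)}(\kappa t)+\sup_{[\kappa t,t]}E_i^{(\nu)}+b_\nu\int_{\kappa t}^tE_{ik}^{(1)} .
$$
We apply this with $\nu=1,2,3$ in turn and use (10). The result is $E_{ik}^{(1)}=O(t^{-4})$ and $E_{ik}^{(2)},E_{ik}^{(3)}=O(t^{-2})$.

Let $\tilde S_i=\hat S_i-S$ and $\tilde v_i=\hat v_i-v$. Then (5d) becomes
$$
\dot{\tilde S}_i=-\bar m_i\tilde S_i+O(t^{-4}),\qquad
\dot{\tilde v}_i=(S+\tilde S_i-\bar m_iI)\tilde v_i+\tilde S_iv+O(t^{-2}).
$$
By (13), $\tilde S_i=O(t^{-4})$. Eventually $\frac d{dt}\|\tilde v_i\|_P\le-\frac18\|\tilde v_i\|_P+O(t^{-2})$, and so $\tilde v_i=O(t^{-2})$. All weights and contents are eventually bounded, so the solution is bounded.

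If $\liminf\tau(t)/t>0$, then $\gamma=\infty$, and $W_i$ grows exponentially by (8). The errors in (10), and hence those in Step 6, then decay exponentially. $\square$

**Remark 3.2.** The phases $\phi_i$ are arbitrary, so no common time origin is needed. One may also generate $\chi_i=\operatorname{Re}\psi$ locally by
$$
\dot c=-c^3/2,\qquad \dot\psi=\big(\sqrt{-1}\,c^2+1-|\psi|^2\big)\psi,\qquad c\in\mathbb R,\ \psi\in\mathbb C .
$$
If $c(0)\psi(0)\ne0$, then $c^2=1/(t+c(0)^{-2})$ and $|\psi|\to1$, so (4) holds. This removes the explicit time dependence from the observer, at the cost of a null set of initial states.

**Remark 3.3.** Suppose that all followers know $S$, and use it in place of $\operatorname{sat}\Sigma$ in $D_i$ and of $\hat S_i$ in the equation for $\hat v_i$. Then $b_2=b_3=0$, and the same proof gives $\hat v_i-v\to0$ whenever $\tau(t)\to\infty$. For observers, the logarithm in Assumption 2.2 is thus due to the need to learn $S$.

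## IV. Main Result

We first prove the lower bounds. A one-parameter family of leaders suffices.

Take any matrix in $\mathcal S$. Since $r\ge2$, its block $S_a$ has a pair of nonzero imaginary eigenvalues. Move this pair to $\pm\sqrt{-1}\,\omega$, keeping the other eigenvalues and $S_b$ fixed. The resulting matrix lies in $\mathcal S$ for all $\omega$ in some interval $\Omega=[\omega_1,\omega_2]$ with $0<\omega_1<\omega_2$. Choose $x_0(0)$ so that $x_{10}(t)=\cos\omega t$, and fix $w(0)$ and the $\theta_i$.

Let $X\in\mathbb R^n$ collect the states $(x_i,\zeta_i)$ of all followers, or only the $\zeta_i$ in the case of an observer. Then $\dot X=F(t,X,\omega)$. We call $(\omega,X(0))\in\Omega\times\mathbb R^n$ a *datum*. For a locally Lipschitz law, let $L(R,s)$ be a Lipschitz constant of $F(t,\cdot,\omega)$ on $B_R$, valid for $0\le t\le s$, all $\omega\in\Omega$ and all modes. For a regular law, we take it independent of $s$.

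**Lemma 4.1.** *Consider a locally Lipschitz law and a scalar coordinate $y$ of the state of follower $i$. Let $\tau_i(T)\le s\le T$ and $0<\epsilon<1$. Let $G$ be a measurable set of data whose solutions exist on $[0,T]$ and stay in $B_R$ on $[0,s]$. Put $K=|B_R|\,e^{nL(R,s)s}$.*

*(a) If $T-s\ge2/\omega_1$ and every datum in $G$ satisfies*
$$
\int_s^T\big(y(t)-\cos\omega t\big)^2dt\le(1-\epsilon)\int_s^T\cos^2\omega t\,dt, \tag{14}
$$
*then $|G|\le 8\pi K/\big(\epsilon(T-s)\big)$.*

*(b) If $T\ge1$ and every datum in $G$ satisfies $|y(T)-\cos\omega T|\le\epsilon$, then $|G|\le(|\Omega|+2\pi)K\sqrt\epsilon$.*

*Proof:* We first show that $X(s)$ determines $y$ on $[s,T]$, independently of $\omega$. For $t\in(s,T]$, let $\mathcal C(t)=\{j:\tau_j(t)\le s\}$. This set contains $i$, excludes $0$, and can only shrink as $t$ increases. If $(k,j)$ is active at time $t$, then $\tau_k(t)\le\tau_j(t)$. Hence all neighbors of a node of $\mathcal C(t)$ belong to $\mathcal C(t)$.

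There are at most $N$ intervals on which $\mathcal C$ is constant. On each of them, the states of its nodes obey a closed differential equation that does not involve $\omega$. Uniqueness and continuity of solutions prove the assertion.

By inner regularity of Lebesgue measure, we may suppose that $G$ is compact. Its image $G'$ under the continuous map $(\omega,X(0))\mapsto(\omega,X(s))$ is a compact subset of $\Omega\times B_R$. For two data in $G$ with the same $\omega$, Gronwall's inequality in reverse time gives
$$
\|X(0)-X'(0)\|\le e^{L(R,s)s}\|X(s)-X'(s)\| .
$$
By Fubini's theorem, $|G|\le e^{nL(R,s)s}|G'|$. Applying Fubini's theorem in the other order gives $|G|\le K\Lambda$, where $\Lambda$ is any bound on the measure of the set of frequencies compatible with one fixed function $y$ on $[s,T]$.

For (a), we work in $L^2[s,T]$ and put $c_\omega(t)=\cos\omega t$. Then
$$
\|c_\omega\|^2\ge\frac{T-s}2-\frac1{2\omega_1}\ge\frac{T-s}4 .
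$$
Inequality (14) excludes $y=0$. Since $\|y-c_\omega\|^2\ge\|c_\omega\|^2-\langle y,c_\omega\rangle^2/\|y\|^2$, it also implies
$$
\langle y,c_\omega\rangle^2\ge\epsilon\|y\|^2(T-s)/4 .
$$
By Plancherel's theorem, $\int_{\mathbb R}\langle y,c_\omega\rangle^2d\omega\le2\pi\|y\|^2$. Thus we may take $\Lambda=8\pi/(\epsilon(T-s))$.

For (b), the cosine changes by at least $1-\cos\ell\ge2\ell^2/\pi^2$ over any subinterval of length $\ell$ of $[k\pi,(k+1)\pi]$. So the admissible values of $\omega T$ occupy length at most $\pi\sqrt\epsilon$ in each such half-period. The interval $T\Omega$ meets at most $T|\Omega|/\pi+2$ half-periods. Thus we may take $\Lambda=(|\Omega|+2\pi)\sqrt\epsilon$. $\square$

**Theorem 4.1.** *Consider any regular law, possibly designed for the given switching signal, and any scalar coordinate $y$ of the state of follower $i$.*

*(a) If $\liminf\tau_i(t)/\ln t=0$, then almost every datum with a bounded solution satisfies*
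$$
\limsup_{T\to\infty}\frac1T\int_0^T\big(y(t)-x_{10}(t)\big)^2dt\ \ge\ \frac12\ =\ \lim_{T\to\infty}\frac1T\int_0^Tx_{10}^2(t)\,dt. \tag{15}
$$

*(b) If $\liminf\tau_i(t)/t=0$, then the data for which the solution is bounded and $y-x_{10}$ decays exponentially form a null set.*

*Proof:* For (a), choose $T_k\to\infty$ with $s_k:=\tau_i(T_k)=o(\ln T_k)$. Fix integers $R\ge1$ and $p\ge2$. Let $G_k$ be the set of all data that satisfy the hypotheses of Lemma 4.1(a) with $(s,T,\epsilon)=(s_k,T_k,1/p)$. This is a Borel set, by continuous dependence of solutions. The lemma gives
$$
|G_k|\le T_k^{-1+o(1)}\to0 .
$$
By Fatou's lemma, the data that belong to all but finitely many $G_k$ form a null set. A datum with a bounded solution that violates (15) belongs to this set for some $R$ and $p$. There are only countably many such pairs, so (a) follows.

For (b), choose $T_k\to\infty$ with $s_k=\tau_i(T_k)=o(T_k)$, and use Lemma 4.1(b) with $\epsilon=e^{-T_k/p}$. Now $|G_k|\le e^{-T_k/(2p)+o(T_k)}\to0$, and we conclude in the same way. $\square$

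For the converse, we combine the observer (5) with the certainty equivalence controller of [3]. Write $\hat v_i=\operatorname{col}(\hat x_i,\hat w_i)$. Choose $\beta=\operatorname{col}(\beta_1,\dots,\beta_r)$ with $\beta_r=1$ such that the polynomial $\sum_l\beta_lz^{l-1}$ is Hurwitz. Put $s_i=\beta^T(x_i-\hat x_i)$ and
$$
u_i=-f_i^T(x_i,t)\hat\theta_i-d_i(\hat w_i)-s_i+\beta^T\dot{\hat x}_i-\sum_{l=1}^{r-1}\beta_lx_{(l+1)i},\qquad
\dot{\hat\theta}_i=f_i(x_i,t)s_i . \tag{16}
$$
By (5d), $\dot{\hat x}_i$ is a polynomial in the states of follower $i$. The law composed of (5) and (16) is therefore regular. We can now state the main result.

**Theorem 4.2.** *Let $r\ge2$, let Assumption 2.1 hold, and let the network switch with a dwell time.*

*(a) Problem 2.1 is solvable if and only if $\gamma=\liminf\tau(t)/\ln t>0$. In that case it is solved by (5) and (16) whenever $\lambda\gamma>8$. The same condition is necessary and sufficient for the existence of a distributed observer.*

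*(b) An exponentially convergent distributed observer exists if and only if $\liminf\tau(t)/t>0$. In that case (5) is such an observer for every $\lambda>0$.*

*Proof:* If either lower limit is zero, then it is zero for some $\tau_i$. Necessity follows from Theorem 4.1, with $y=x_{1i}$ or with $y$ the first entry of $\hat v_i$. For observers, sufficiency is Lemma 3.1.

It remains to analyze (16) when $\lambda\gamma>8$. Put $\tilde\theta_i=\hat\theta_i-\theta_i$ and $\tilde d_i=d_i(w)-d_i(\hat w_i)$. By Lemma 3.1, $\tilde d_i=O(t^{-2})$. From (1) and (16),
$$
\dot s_i=-s_i-f_i^T\tilde\theta_i+\tilde d_i,\qquad
\frac d{dt}\big(s_i^2+\|\tilde\theta_i\|^2\big)=-2s_i^2+2s_i\tilde d_i\le-s_i^2+\tilde d_i^{\,2}.
$$
On the maximal interval of existence, $s_i$ and $\tilde\theta_i$ are thus bounded, and $s_i$ is square integrable.

The entries of $x_i-x_0$ are the successive derivatives of its first entry. Hence
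$$
\beta^T(x_i-x_0)=s_i+\beta^T(\hat x_i-x_0) \tag{17}
$$
is a stable linear differential equation with bounded input. So $x_i$ is bounded, the solution exists on $[0,\infty)$, and $\dot s_i$ is bounded. A square integrable function with bounded derivative tends to zero, so $s_i\to0$. Then (17) gives $x_i-x_0\to0$. $\square$

We next express the thresholds in terms of windows. Let $0=T_0<T_1<\cdots$ satisfy $T_{k+1}-T_k\ge(N+1)\delta$. A network with dwell time $\delta$ is *jointly connected over* $(T_k)$ if its union graph over each $[T_k,T_{k+1})$ contains a spanning tree rooted at node $0$.

**Corollary 4.1.** *Problem 2.1 is solvable for every network jointly connected over $(T_k)$ if and only if*
$$
\ln T_{k+N+1}=O(T_k).
$$
*An exponentially convergent distributed observer exists for every such network if and only if $T_{k+1}=O(T_k)$. In each case one design serves all these networks.*

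*Proof:* Consider the nodes reached by journeys that start at or after $T_k$. Each window adds at least one follower to this set, until it contains all of them. Hence $\tau(t)\ge T_k$ for $t\in[T_{k+N},T_{k+N+1})$. Both sufficiency statements follow from Theorem 4.2, with a gain depending only on $(T_k)$.

Conversely, suppose that one of the conditions fails. Then $T_k/\ln T_{k+N+1}$, respectively $T_k/T_{k+N+1}$, tends to zero along an infinite set $\mathcal K$ of indices. We may suppose that these indices are more than $N$ apart.

In each window, activate the edges $(N-1,N),\dots,(1,2),(0,1)$ one at a time in this order, each for time $\delta$. Place this block at the start of window $k$ if $k\in\mathcal K$, and at its end otherwise. Let the graph be empty at all other times.

A journey can use at most one edge per window. For $k\in\mathcal K$, a journey that starts after $T_k+N\delta$ therefore cannot reach node $N$ before $T_{k+N+1}-N\delta$. Thus
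$$
\tau\big(T_{k+N+1}-(N+1)\delta\big)\le T_k+N\delta\qquad(k\in\mathcal K),
$$
and the corresponding lower limit in Theorem 4.2 is zero. $\square$

**Remark 4.1.** If $T_{k+1}=g(T_k)$, the first condition says that the $(N+1)$-fold iterate of $g$ is at most exponential along the sequence. It holds for every $N$ when $g(t)=e^{\ln^2t}$. It fails for every $N$ when $g(t)=e^{t^a}$ with $a>0$.

Our last theorem drops both regularity and boundedness. In return, the switching signal is chosen after the law.

**Theorem 4.3.** *Let $\bar{\mathcal G}_1$ contain a spanning tree rooted at node $0$, and let $\bar{\mathcal G}_2$ have no edge leaving node $0$. For every locally Lipschitz law, there is a switching signal between these graphs, with dwell time $1$ and with $\bar{\mathcal G}_1$ active infinitely often, under which the following holds. The data whose solutions exist on $[0,\infty)$ and satisfy $x_{11}-x_{10}\to0$ form a null set.*

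*Proof:* We build the signal in stages $k=1,2,\dots$. Stage $k$ begins with $\bar{\mathcal G}_1$ for one time unit, ending at a time $s_k$. Consider the data with $\|X(0)\|\le k$ whose solutions exist on $[0,s_k]$. They form a set of finite measure. Hence there is a radius $R^{(k)}$ such that those whose solutions leave $B_{R^{(k)}}$ during $[0,s_k]$ form a set $Z_k$ with $|Z_k|\le1/k$.

Neither $R^{(k)}$ nor $L(R^{(k)},s_k)$ depends on the signal after $s_k$. Choose $T_k\ge s_k+2/\omega_1$ so large that the bound of Lemma 4.1(a), with $(R,s,T,\epsilon)=(R^{(k)},s_k,T_k,1/2)$, is at most $1/k$. Complete the stage with $\bar{\mathcal G}_2$ on $[s_k,T_k+1)$. Then $\tau_1(T_k)\le s_k$. So the set $G_k$ of all data satisfying the hypotheses of that lemma with $y=x_{11}$ has $|G_k|\le1/k$.

A datum that achieves tracking belongs to $Z_k\cup G_k$ for all large $k$. By Fatou's lemma, such data form a null set. $\square$

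**Remark 4.2.** The lower bounds use both the Lipschitz property and the freedom of the initial state. They make no claim about non-Lipschitz laws, hybrid laws, or laws with a prescribed initial state. The positive results assume exact communication and a common gain $\lambda$, and we make no claim about robustness to noise.

## V. An Example

Take two of the van der Pol followers of [3], so that $r=N=2$ and $f_i=\operatorname{col}(-x_{1i},\,x_{2i}(1-x_{1i}^2))$. Let $x_{10}(t)=\cos\omega t$. The network has unit weights and runs in cycles. Cycle $k$ starts at $T_k$ and has three phases:

1. the edge $(0,1)$ alone, for one time unit;
2. the edge $(2,1)$ alone, for $\ell_k\ge1$ time units;
3. the edge $(1,2)$ alone, for one time unit.

Then $\tau(t)=T_k+1$ on $[T_{k+1}-1,T_{k+2}-1)$. By Theorem 4.2, Problem 2.1 is solvable on this network if and only if $\ln T_{k+2}=O(T_k)$.

For comparison, the observer of [2], [3] is
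$$
\dot{\hat S}_i=\mu_1\sum_j\bar a_{ij}(\hat S_j-\hat S_i),\qquad
\dot{\hat v}_i=\hat S_i\hat v_i+\mu_2\sum_j\bar a_{ij}(\hat v_j-\hat v_i), \tag{18}
$$
with $\hat S_0=S$ and $\hat v_0=v$. Start it from $\hat S_1(0)=\hat S_2(0)=S+\Delta$, where the only nonzero entry of $\Delta$ is a $1$ in position $(2,1)$. Then $\hat S_i=S+\epsilon_i\Delta$, where $0\le\epsilon_1\le\epsilon_2$ and $\epsilon_2$ is nonincreasing.

At the end of the second phase, $\epsilon_1\ge(1-e^{-\mu_1\ell_k})\epsilon_2(T_k)$. During the third phase, $\epsilon_1$ is constant. Therefore
$$
\lim_{t\to\infty}\epsilon_2(t)\ge\prod_{k\ge0}\big(1-e^{-\mu_1\ell_k}\big).
$$
For $\ell_k=1+\ln^2(k+1)$, or any larger $\ell_k$, this product is positive for every $\mu_1>0$. Thus $\hat S_2\not\to S$.

Moreover, follower $2$ has no neighbor during the second phase, so there
$$
\frac d{dt}(\hat x_{22}-x_{20})=(\epsilon_2-\omega^2)(\hat x_{12}-x_{10})+\epsilon_2\cos\omega t .
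$$
Since $\ell_k\to\infty$, late phases contain a half-period on which $\cos\omega t\ge0$. Integration over such half-periods shows that $\hat v_2-v\not\to0$.

Together with Theorem 4.2, this gives the following comparison. In the last two rows, the recursion is imposed for all large $k$, which does not affect the positivity of the product.

| Cycles | Observer (18), any gains | Best possible by regular laws with bounded states |
|---|---|---|
| $\ell_k=1+\ln^2(k+1)$ | fails | consensus, with an exponentially convergent observer |
| $T_{k+1}=T_k^{100}$ | fails | consensus, but no exponentially convergent observer |
| $T_{k+1}=e^{T_k}$ | fails | neither consensus nor a distributed observer |

In the first two rows, (5) and (16) achieve the stated performance for every $\lambda>0$.

## VI. Conclusion

In this paper, we have found the limits of both results of [3] with respect to the network, for regular laws with bounded states and arbitrary initial states. Adaptive leader-following consensus is possible exactly when the followers' time stamps grow at least logarithmically. An exponentially convergent distributed observer exists exactly when they grow at least linearly. The observer (5) attains both thresholds.

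## Appendix

### A. Regularity of the observer

On $\{m>0,\ R\ge1\}$, the function $\operatorname{sat}_R(Y/m)$ is locally Lipschitz and has norm at most $R$. Almost everywhere, its partial derivatives with respect to $Y$, $m$ and $R$ have operator norms at most $1/m$, $R/m$ and $1$, respectively.

Let $b$ be a locally Lipschitz scalar or matrix function of the states such that $\|b\|=O([m]_+)$ on bounded sets. The product $b\operatorname{sat}_R(Y/m)$ then has a bounded derivative on the intersection of any ball with $\{m>0\}$. This intersection is convex, and the product tends to zero as $m\downarrow0$. Its extension by zero to $m\le0$ is therefore locally Lipschitz.

Taking $b=[m_j-4[m_i]_+]_+$ and $b=[m_i]_+$ covers the terms of (5) that contain $Q_i$. The same fact shows that $[m]_+\operatorname{sat}_R(M/m)$ is locally Lipschitz, and taking this as $b$ covers $D_i$. The remaining terms, including $R_i$ and $\rho_0$, are locally Lipschitz. Time enters only through the bounded coefficients $\bar a_{ij}$ and $\chi_i$, so (5) is regular. $\square$

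### B. Proof of (8)

Let $a_{\min}$ be the smallest positive edge weight, and put
$$
\bar W=1+\max_i|W_i(0)|,\qquad c=\min\Big\{\frac18,\frac{a_{\min}\delta}{2N}\Big\}.
$$
By (7), every $W_i$ is nondecreasing and at least $-\bar W$.

Suppose that $(j,i)$ is active on an interval of length $\delta/N$, and that $W_j\ge A$ there. We claim that $W_i\ge cA-\bar W$ at the end of the interval. This is clear if $A\le0$, or if $W_i\ge A/8$ at some time in the interval. Otherwise (7) gives $\dot W_i\ge a_{\min}A/2$ throughout the interval, and the claim follows.

Now take a journey to $i$ with times $t_1\le\dots\le t_p\le t$. By removing loops, we may suppose that $p\le N$, without changing $t_1$. For each switching interval that contains some of these times, choose a subinterval of its closure that has length $\delta$ and contains one of them. Divide this subinterval into $N$ equal parts, and assign the parts in order to the edges used in that switching interval.

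We obtain $p$ successive intervals of length $\delta/N$ in $[t_1-\delta,t+\delta]$, with disjoint interiors on which the successive edges are active. We start from $W_0\ge e^{\lambda(t_1-\delta)}$ and apply the claim $p$ times. This gives
$$
W_i(t+\delta)\ge c^Ne^{\lambda(t_1-\delta)}-N\bar W .
$$
Taking the supremum over journeys proves (8). $\square$
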